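\documentclass[11pt,reqno,a4paper]{amsart}
\usepackage{a4wide}
\usepackage{amssymb}
\numberwithin{equation}{section}
\newcommand{\Rr}{\mathbb{R}}
\newcommand{\Cc}{\mathbb{C}}
\newcommand{\Zz}{\mathbb{Z}}
\newcommand{\eps}{\varepsilon}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\theoremstyle{plain}
\newtheorem{theo}{Theorem}[section]
\newtheorem{lem}[theo]{Lemma}
\newtheorem{prop}[theo]{Proposition}
\newtheorem{coro}[theo]{Corollary}
\theoremstyle{definition}
\newtheorem{rem}[theo]{Remark}

\begin{document}
\title[Degrees of freedom in Michell's wave resistance]{A sharp asymptotic count of the degrees of freedom in the discretized Michell wave resistance}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
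We study the eigenvalues of Michell's wave resistance on the space of $Q^1$ finite element hulls over an $N_x\times N_z$ grid. Dambrine, Pierre and Rousseaux showed that at least $\max\{N_x,N_z\}-1$ of these $N=(N_x-1)N_z$ eigenvalues are positive. We prove that all of them are, and we find their size when the grid is refined with $N_x$ and $N_z$ comparable. The speed, length and draft are fixed, and Michell's integral is computed exactly, with no cut-off or with a cut-off $\Lambda\ge N$. On the exponential scale, the spectrum follows an explicit law which does not depend on the speed, the length or the draft. The smallest eigenvalue is $(1+\sqrt2)^{-2N+o(N)}$. We also obtain a formula with sharp constants for the numerical rank: in particular, only $(2+o(1))N_x$ eigenvalues exceed $N^{-A}$, for every large fixed $A$.
\end{abstract}
\maketitle

\section{Introduction}

In Michell's theory~\cite{Michell}, the wave resistance of a thin ship is a quadratic form in the function which describes the hull. The hull depends on two variables, whereas the waves are indexed by one, and this form has a large kernel~\cite[Chapter 6]{Kostyukov}. Once the hull is discretized, the form becomes a dense matrix. The eigenvalues of this matrix tell how many design parameters act on the waves, and how strongly.

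Dambrine, Pierre and Rousseaux~\cite{DPR} examined this matrix for $Q^1$ finite elements on an $N_x\times N_z$ grid, with $N=(N_x-1)N_z$ unknowns. They proved that the form is positive definite on a subspace of dimension at least $\max\{N_x,N_z\}-1$ \cite[Corollary 5.3]{DPR}. In a computation with $N\approx3000$, they found fewer than $200$ eigenvalues above the rounding level for the matrix $M_w$ which represents the even part of the form. They suggested working on a correspondingly smaller space of hulls. Later papers~\cite{DP1,DP2} deal with the regularity of optimal hulls and with their dependence on the speed. We know of no improvement of the lower bound, and of no upper bound which accounts for the computation.

In this paper, we determine how far the lower bound can be improved. A short argument shows that the form is positive definite on the whole finite element space, so the real question is the size of the eigenvalues. We answer it when $N\to\infty$ with $N_x$ and $N_z$ comparable, for a fixed length $L$, draft $T$ and Kelvin wave number $v$. Michell's integral is evaluated exactly, either in full or up to a cut-off $\Lambda\ge N$. Even and odd hulls decouple; let $\mu_1\ge\dots\ge\mu_r$, with $r\sim N/2$, be the eigenvalues in either class.

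Our first main result (Theorem~\ref{theolaw}) gives the limit of $r^{-1}\log\mu_k$ whenever $k/r$ converges. This limit is explicit, and it involves none of the physical parameters. In particular,
\begin{equation}\label{intro1}
\mu_r=(1+\sqrt2)^{-4r+o(r)}.
\end{equation}
The second one (Theorem~\ref{theorank}) describes the top of the spectrum. If $\log r=o(\ell)$ and $\ell=o(r)$, the number of eigenvalues larger than $e^{-2\ell}$ is
\begin{equation}\label{intro2}
N_x+(1+o(1))\left(\frac{L}{2\pi}\sqrt{\frac{vN_z\ell}{T}}+\frac{2}{\pi^2}\,\ell\log\frac r\ell\right).
\end{equation}
The first term comes from the two upper rows of nodes, the second from the next row, and the third from the rest of the hull. At a tolerance $N^{-A}$, with $A$ large and fixed, the count in each class is $N_x+O(\sqrt{N_x\log N_x})$. Thus the bound of~\cite{DPR} is far below the exact rank, but it has the right order for the numerical rank.

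The exponent in~\eqref{intro1} is that of the smallest eigenvalue of the $r\times r$ Hilbert matrix, found by Szeg\H{o}~\cite{Szego} and by Widom and Wilf~\cite{WW}. For Hilbert and Cauchy matrices, the other eigenvalues can be estimated through a displacement equation and extremal rational functions; see Beckermann and Townsend~\cite{BT}, and Beckermann and Gryson~\cite{BG} for the related constrained potential theory. We borrow from this literature the idea of comparing with a logarithmic potential. However, we know of no useful displacement equation for Michell's matrix. The underlying functions are essentially polynomials in two variables restricted to the transcendental curve $t\mapsto(\cos t,e^{-\kappa t^2})$. In this respect the problem resembles those of Coman and Poletsky~\cite{CP1,CP2}, who consider compact pieces of other, fixed, exponential curves.

The main new ingredient is an aliasing inequality (Lemma~\ref{lemalias}). It shows that our functions, although they are not periodic, obey the same maximum principle as polynomials in a single exponential. For~\eqref{intro2}, we use the known fact that Michell's kernel solves a heat equation (see~\cite{Kostyukov} and~\cite[Section 3.4]{DPR}). We combine it with two classical ideas: the dimension count for band-limited functions~\cite{LP}, and the Mellin analysis of the Laplace transform~\cite{BBP}. The versions that we need are proved below.

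Section~\ref{sec2} sets up the eigenvalue problem and reduces it to a question on exponential sums. The limit law is proved in Section~\ref{sec3}, and the formula for the numerical rank in Section~\ref{sec4}. These two sections are independent of each other.

\section{Formulation of the eigenvalue problem}\label{sec2}

\subsection{The discretized wave resistance}
The half hull is the graph of a function $f$ on $\Omega=(-L/2,L/2)\times(0,T)$, where the second variable $z$ is the depth. Let $\rho$ be the density of the water, $g$ the gravity, $U$ the speed and $v=g/U^2$. For $1<\Lambda\le\infty$, we set
\begin{equation}\label{defR}
R^\Lambda(f)=\frac{4\rho gv}{\pi}\int_1^\Lambda|T_f(\lambda)|^2\frac{\lambda^2\,d\lambda}{\sqrt{\lambda^2-1}},\qquad
T_f(\lambda)=\int_\Omega\partial_xf\,e^{-\lambda^2vz-i\lambda vx}\,dxdz.
\end{equation}
Michell's wave resistance is $R^\infty$.

Let $N_x,N_z\ge3$, $\delta x=L/N_x$, $\delta z=T/N_z$ and $\varphi(y)=(1-|y|)_+$. The finite element space $V^h$ of~\cite{DPR} consists of the functions
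$$f(x,z)=\sum_{k=1}^{N_x-1}\sum_{j=0}^{N_z-1}f_{kj}\,\varphi\Big(\frac{x}{\delta x}-k+\frac{N_x}2\Big)\varphi\Big(\frac z{\delta z}-j\Big),\qquad(x,z)\in\Omega.$$
We write $|f|$ for the Euclidean norm of $(f_{kj})$.

Let $V^h_+$ and $V^h_-$ be the subspaces of functions which are even and odd in $x$. For real $f$, the function $T_f$ is purely imaginary on $V^h_+$ and real on $V^h_-$. Hence these subspaces are orthogonal for $R^\Lambda$, as they are for $|\cdot|^2$. On each of them, \eqref{defR} also gives the Hermitian extension of $R^\Lambda$, so we may use complex coefficients.

From now on we fix one of the two spaces $V^h_\pm$. Its dimension is
$$r=nN_z,\qquad\text{where } n=\lfloor N_x/2\rfloor\text{ for }V^h_+\quad\text{and}\quad n=\lfloor(N_x-1)/2\rfloor\text{ for }V^h_-.$$
We denote by $\mu_1\ge\dots\ge\mu_r$ the eigenvalues of $R^\Lambda$ on this space with respect to $|\cdot|^2$, and we set
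$$\cN(\eta)=\#\{k\ :\ \mu_k>\eta\}.$$
The matrix $M_w$ of~\cite{DPR}, before any quadrature in $\lambda$, vanishes on $V^h_-$ and represents a constant multiple of $R^\Lambda$ on $V^h_+$.

Our asymptotic results hold under the following assumption:
\begin{equation}\label{H}
\rho,\,g,\,v,\,L,\,T,\,C_0\text{ are fixed},\quad C_0^{-1}\le N_x/N_z\le C_0,\quad N\le\Lambda\le\infty,\quad N\to\infty.
\end{equation}
Except in Proposition~\ref{proprank}, we assume~\eqref{H} and we take $n$ large enough. The positive constants $c$, $C$ and the terms $o(\cdot)$ may depend on the fixed parameters, including the numbers $\eps$ and $b$ introduced later. They do not depend on the function which is being estimated. The notation $A\asymp B$ means $cB\le A\le CB$.

\subsection{Reduction to exponential sums}
We use the variables
$$t=\lambda v\,\delta x,\qquad s=\lambda^2v\,\delta z=\kappa t^2,\qquad\text{where }\kappa=\frac{\delta z}{v\,\delta x^2}\asymp n.$$
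The relation $s=\kappa t^2$ is in force throughout the paper. The value $\lambda=1$ corresponds to $t_0=v\,\delta x\asymp1/n$ and $s_0=v\,\delta z\asymp1/n$.

For $f\in V^h_\pm$, we can write
$$\sum_kf_{kj}e^{-it(k-N_x/2)}=\varpi(t)P_j(t),$$
where $P_j$ is a linear combination of $1,\cos t,\dots,\cos(n-1)t$. The factor $\varpi(t)$ is one of $1$, $\cos(t/2)$, $\sin t$, $\sin(t/2)$, according to the parities of $f$ and $N_x$. An integration by parts in $x$, followed by the integration of the hat functions, gives
$$T_f(\lambda)=4i\,\delta z\,\frac{\sin^2(t/2)\,\varpi(t)}{ts^2}\,F(t),$$
with
\begin{equation}\label{defF}
F=(s-1+e^{-s})P_0+(1-e^{-s})^2(P_1+G),\qquad G=\sum_{j=1}^{J}P_{j+1}e^{-js},\qquad J=N_z-2.
\end{equation}
Therefore
\begin{equation}\label{Rw}
R^\Lambda(f)=\int_{t_0}^{\Lambda t_0}|F|^2w\,dt,\qquad
w(t)=\frac{64\rho gv\,\delta z^2}{\pi t_0^2}\,\frac{\sin^4(t/2)\,\varpi(t)^2}{s^4\sqrt{t^2-t_0^2}}.
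\end{equation}
The exact rank follows at once.

\begin{prop}\label{proprank}
For all $N_x,N_z\ge3$ and all $\Lambda\in(1,\infty]$, the form $R^\Lambda$ is positive definite on $V^h$.
\end{prop}
\begin{proof}
Let $f\in V^h_\pm$ satisfy $R^\Lambda(f)=0$. The function $F$ is entire, so $F\equiv0$. Fix $t\in\Rr$ and evaluate $F/s$ at $t+2\pi l$. Letting $l\to\infty$, we find $P_0(t)=0$. Then $\sum_{j\ge0}P_{j+1}e^{-js}\equiv0$, and the same limit gives successively $P_1=0$, $P_2=0$, and so on.
\end{proof}

Let $\cG$ be the complex vector space, of dimension $nJ=r-2n$, formed by the functions
$$G(t)=\sum_{j=1}^J\sum_{k=0}^{n-1}c_{kj}\cos(kt)\,e^{-js}.$$
We shall compare the two norms
$$[G]=\sum_{k,j}|c_{kj}|\qquad\text{and}\qquad\|G\|=\sup_{t\ge t_0}|G(t)|.$$
For a cosine polynomial $P$ of degree less than $n$, we define $[P]$ in the same way, so that $\sup_\Rr|P|\le[P]\le2n\sup_\Rr|P|$. Finally, let
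$$[f]=[P_0]+[P_1]+[G],\qquad\|f\|_*=[P_0]+[P_1]+\|G\|.$$
The quotients $\cos((k+\frac12)t)/\cos\frac t2$, $\sin((k+1)t)/\sin t$ and $\sin((k+\frac12)t)/\sin\frac t2$ are cosine polynomials of degree $k$, with coefficients bounded by $2$. It follows that $f\mapsto(P_0,P_1,G)$ is a linear bijection, and that
\begin{equation}\label{equiv}
n^{-C}|f|\le[f]\le n^C|f|.
\end{equation}

\begin{lem}\label{lemnorm}
For all $f\in V^h_\pm$,
$$n^{-C}\|f\|_*-e^{-n^{5/2}}[f]\le R^\Lambda(f)^{1/2}\le n^C\|f\|_*.$$
\end{lem}
\begin{proof}
For $t\ge t_0$ we have $|F|\le(1+s)\|f\|_*$, and $\int_{t_0}^\infty(1+s)^2w\,dt\le n^C$. This gives the upper bound.

For the lower bound, we assume that $[f]=1$. Let $t_1=n^{4/5}$, $I=[t_0,t_1+4\pi]$ and $A=\max_I|F|$. By~\eqref{H}, $I\subset[t_0,\Lambda t_0]$. On the complex disc $|t|\le n$ we have $|F|\le e^{Cn^4}$. Hence the Taylor polynomial $\Pi$ of $F$ at $0$ of degree $n^5$ satisfies $|F-\Pi|\le e^{-n^3}$ on $I$. By Markov's inequality, $|\Pi|\ge\frac12\max_I|\Pi|$ on a subinterval of $I$ of length $n^{-10}$. Since $w\ge n^{-C}\sin^6t$ on $I$, we deduce from~\eqref{Rw} that
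$$A\le n^CR^\Lambda(f)^{1/2}+3e^{-n^3}.$$

Set $A'=A+e^{-\kappa t_1^2}$, and note that $\kappa t_1^2\asymp n^{13/5}$. On $[t_1,t_1+4\pi]$, \eqref{defF} gives $|(s-1)P_0+P_1|\le CA'$. We subtract the values at $t$ and $t+2\pi$, for $t\in[t_1,t_1+2\pi]$. This yields $\sup|P_0|\le CA'$, and then $\sup|P_1|\le n^CA'$. Since $1-e^{-s}\ge c/n$, \eqref{defF} now shows that $|G|\le n^CA'$ on $I$. For $t\ge t_1$, we have $|G|\le e^{-\kappa t_1^2}\le A'$. Thus $\|f\|_*\le n^CA'$, and the lemma is proved.
\end{proof}

\begin{coro}\label{corominmax}
\begin{enumerate}
\item[(a)] Let $\ell\in\Rr$. If $\|G\|\le e^{-\ell}[G]$ on a subspace of $\cG$ of codimension $d$, then $\cN(n^Ce^{-2\ell})\le2n+d$.
\item[(b)] Let $0\le\ell\le n^{9/4}$. If $\|G\|\ge e^{-\ell}[G]$ on a subspace of $\cG$ of dimension $d$, then $\cN(n^{-C}e^{-2\ell})\ge2n+d$.
\item[(c)] We have $n^{-C}\le\mu_{2n}\le\mu_1\le n^C$.
\end{enumerate}
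\end{coro}
\begin{proof}
We use the min-max principle, \eqref{equiv} and Lemma~\ref{lemnorm}. In (a) we take $P_0=P_1=0$, and in (b) we leave $P_0$ and $P_1$ free. Assertion (c) follows from (b) with $d=\ell=0$, and from $\|f\|_*\le[f]$.
\end{proof}

\section{The limit law of the spectrum}\label{sec3}

The law is given in parametric form. For $b\in[0,1]$, we set
\begin{equation}\label{defag}
\alpha(b)=1-\frac2\pi\int_0^{\pi/2}\Big(1-\frac b{\sin y}\Big)_+^{1/2}dy,\qquad
\gamma(b)=\int_0^{\pi/2}\Big(\frac b{\sin y}-1\Big)_+^{1/2}dy.
\end{equation}
Both functions are continuous and strictly increasing. Moreover $\alpha(0)=\gamma(0)=0$, $\alpha(1)=1$ and
$$\gamma(1)=\int_0^1\frac{du}{\sqrt{u(1+u)}}=2\log(1+\sqrt2)<2.$$

\subsection{An explicit potential}
Let $b\in(0,1]$ and $\theta_b=2\arcsin b$. We consider the disjoint compact sets
$$K_1=[0,1],\qquad K_2=\{e^{i\theta}\ :\ \theta_b\le|\theta|\le\pi\}.$$

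\begin{lem}\label{lempot}
There are nonnegative measures $\nu_1$ on $K_1$ and $\nu_2$ on $K_2$, of masses $\alpha(b)$ and $1-\alpha(b)$, with the following properties. The density of $\nu_1$ is locally bounded in $(0,1)$, that of $\nu_2$ is bounded, and the potentials $\psi_p(\zeta)=\int\log|\zeta-\zeta'|\,d\nu_p(\zeta')$ are continuous on $\Cc$. For a suitable constant, the function $\Psi=\psi_1+\psi_2+\mathrm{const}$ satisfies:
\begin{enumerate}
\item[(i)] $\Psi=0$ on $K_1$ and $\Psi=\gamma(b)$ on $K_2$;
\item[(ii)] for all $\xi\in\Rr$, the function $\theta\mapsto\Psi(e^{\xi+i\theta})$ is even, and nondecreasing on $[0,\pi]$;
\item[(iii)] $\Psi(\zeta)\ge\max\{0,\log|\zeta|\}$.
\end{enumerate}
\end{lem}
\begin{proof}
Let $S(\zeta)$ be the branch of $(\zeta^2-2\zeta\cos\theta_b+1)^{1/2}$ which is holomorphic outside $K_2$ and equivalent to $\zeta$ at infinity. It is positive on $(-1,\infty)$ and negative on $(-\infty,-1)$. The function $W=S/(\zeta-1)$ satisfies
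$$W^2=1+\frac{4b^2\zeta}{(\zeta-1)^2},\qquad\text{and in particular}\quad W^2(e^{i\theta})=1-\frac{b^2}{\sin^2(\theta/2)}.$$
The number $W^2$ is real only if $\zeta$ is real or $|\zeta|=1$, and it is negative on the unit circle outside $K_2\cup\{1\}$. Hence $\Im W$ does not vanish on the connected set $\{\Im\zeta>0\}\setminus K_2$. It is negative there, because $W\sim2b/(\zeta-1)$ near $1$. On the real axis, $W<-1$ in $(0,1)$, and $W>-1$ outside $K_1\cup K_2$. Consequently, the principal square root
$$\Phi=\Big(\frac{1+W}2\Big)^{1/2}$$
is holomorphic outside $K_1\cup K_2$. It satisfies $\Phi(\infty)=1$, and $\Im\Phi<0$ in $\{\Im\zeta>0\}\setminus K_2$.

The function $\Phi(\zeta)/\zeta$ is bounded near $K_2$, and it is $O(|\zeta(\zeta-1)|^{-1/2})$ near $K_1$, since $W(0)=-1$. The boundary values of $\Phi$ on $(0,1)$ are $-i|\Phi|$ from above and $i|\Phi|$ from below. Its exterior and interior boundary values on $K_2$ are the positive numbers $\Phi_+$ and $\Phi_-$ given by
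$$\Phi_\pm^2=\frac12\pm\frac12\Big(1-\frac{b^2}{\sin^2(\theta/2)}\Big)^{1/2},\qquad\text{so that}\quad(\Phi_+-\Phi_-)^2=1-\frac b{|\sin(\theta/2)|}.$$
Cauchy's formula therefore reads
$$\frac{\Phi(\zeta)}\zeta=\int\frac{d(\nu_1+\nu_2)(\zeta')}{\zeta-\zeta'},\qquad d\nu_1=\frac{|\Phi(\zeta')|}{\pi\zeta'}\,d\zeta',\qquad d\nu_2=\frac{\Phi_+-\Phi_-}{2\pi}\,d\theta.$$
The total mass is $\Phi(\infty)=1$, and the mass of $\nu_2$ is $1-\alpha(b)$ by~\eqref{defag}. Both densities belong to $L^{3/2}$, so the potentials are continuous.

We choose the constant so that $\Psi(1)=0$. Outside $K_1\cup K_2$, we have $(\partial_\xi-i\partial_\theta)\Psi(e^{\xi+i\theta})=\Phi(e^{\xi+i\theta})$. Together with symmetry and continuity, this gives (ii). It also shows that $\Psi$ is constant on $K_1$ and on $K_2$. For $0<\theta<\theta_b$, the number $W(e^{i\theta})$ is purely imaginary, so that
$$(\Im\Phi)^2=\frac{|\Phi^2|-\Re(\Phi^2)}2=\frac14\Big(\frac b{\sin(\theta/2)}-1\Big).$$
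Integrating $-\Im\Phi$ from $0$ to $\theta_b$, we obtain (i). By (i) and (ii), $\Psi\ge0$ in the closed unit disc. Outside this disc, $\Psi-\log|\zeta|$ is harmonic and bounded, so it is nonnegative. This proves (iii).
\end{proof}

\subsection{An aliasing inequality}
We fix $\eps\in(0,1)$ and we set
$$X=\frac{10}\eps,\qquad\cQ=\{\sigma=\xi+i\theta\ :\ |\xi|\le X,\ |\theta|\le\pi\},\qquad\theta^*=\frac{1+\eps/2}{1+\eps}\,\pi<\pi.$$
An element $G$ of $\cG$ is an even entire function of $t$, hence an entire function of $s$. We denote by $\widehat G(\sigma)$ its value at
$$s=s_0-(1+\eps)n\sigma.$$
The half-line $t\ge t_0$ corresponds to $\sigma\in(-\infty,0]$. For $\sigma\in\cQ$ we have $|t|\le C$, and so
\begin{equation}\label{growth}
|\widehat G(\xi+i\theta)|\le e^{Cn+(1+\eps)r\max\{\xi,0\}}\,[G]\qquad\text{in }\cQ.
\end{equation}

A polynomial in $e^\sigma$ is $2\pi i$-periodic, and $\widehat G$ is not. The next lemma is a substitute for periodicity: it controls $\widehat G$ on the horizontal sides of $\cQ$ by its values in a strictly narrower strip.

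\begin{lem}\label{lemalias}
For $G\in\cG$ and $|\xi|\le X$, let $\cM(\xi)=\max_{|\theta|\le\theta^*}|\widehat G(\xi+i\theta)|$. Then
$$|\widehat G(\xi\pm i\pi)|\le n^{Cn}\cM(\xi)\qquad\text{and}\qquad[G]\le n^{Cn}\cM(0).$$
\end{lem}
\begin{proof}
Let $s$ correspond to a point $\xi+i\theta$ of $\cQ$, and set $C_k=\sum_jc_{kj}e^{-js}$. It is enough to prove that
\begin{equation}\label{alias}
\sum_{k=0}^{n-1}|C_k|\le n^{Cn}\cM(\xi).
\end{equation}
Indeed, the first assertion then follows from $|\cos kt|\le e^{Cn}$. The second one follows from Cauchy's estimates on the circle $|e^{-s}|=e^{-s_0}$, since $Js_0\le vT$.

Consider the integers $l$ such that $|\Im s+2\pi l|\le(1+\eps)n\theta^*$. There are at least $(1+\eps/2)n-1$ of them. For each one, let $t_l$ be a square root of $(s+2\pi il)/\kappa$. The numbers $e^{-js}$ are unchanged when $2\pi il$ is added to $s$, so
\begin{equation}\label{values}
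\Big|\sum_kC_k\cos(kt_l)\Big|=|G(t_l)|\le\cM(\xi).
\end{equation}
We have $|t_l|\le C$ and $t_l^2=a+iy_l$, where $a\in\Rr$ does not depend on $l$ and the real numbers $y_l$ are $2\pi/\kappa\asymp1/n$ apart.

We discard the indices $l$ for which $\Re t_l$ is within $n^{-3}$ of $\pi\Zz$. Only $O(1)$ multiples of $\pi$ are involved. For each of them, the identity $y_l^2=4(\Re t_l)^2((\Re t_l)^2-a)$ confines $y_l^2$ to an interval of length $Cn^{-3}$, hence $|y_l|$ to an interval of length $Cn^{-3/2}$. Thus $O(1)$ indices are discarded, and at least $n$ remain.

Let $l\ne l'$ be two remaining indices. We claim that $t_l+t_{l'}$ and $t_l-t_{l'}$ are at distance at least $n^{-4}$ from $2\pi\Zz$. Call these two numbers $u$ and $u'$, in either order, and assume that $|u-2\pi m|<n^{-4}$ with $m\in\Zz$. We have $uu'=i(y_l-y_{l'})$. If $m=0$, then $|y_l-y_{l'}|\le Cn^{-4}$, which is false. If $m\ne0$, then $\Re u'=O(n^{-4})$, so $\Re t_l=\Re(u+u')/2=\pi m+O(n^{-4})$, and $l$ would have been discarded. The claim follows, and it gives
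$$|\cos t_l-\cos t_{l'}|=2\,|\sin(u/2)\sin(u'/2)|\ge cn^{-8}.$$
Now $y\mapsto\sum_kC_k\cos ky$ is a polynomial of degree less than $n$ in $\cos y$. By Lagrange's formula at $n$ of the bounded nodes $\cos t_l$, and by~\eqref{values}, its modulus is at most $n(Cn^8)^n\cM(\xi)$ for $y\in\Rr$. This implies~\eqref{alias}.
\end{proof}

\subsection{A maximum principle}
Let $r'=(1+3\eps)r$ and $\cK_p=\{\sigma\in\cQ\ :\ e^\sigma\in K_p\}$. With $G\in\cG$ we associate the function
$$u_G(\sigma)=\log|\widehat G(\sigma)|+\eps r\xi-r'\Psi(e^\sigma),\qquad\sigma=\xi+i\theta\in\cQ.$$

\begin{prop}\label{propmax}
Let $\{p,q\}=\{1,2\}$. There is a subspace $\cG_p$ of $\cG$, of codimension at most $r'\nu_p(K_p)$, such that every $G\in\cG_p$ with $[G]=1$ satisfies
$$\max_\cQ u_G\le\max\Big\{\max_{\cK_q}u_G,\ -10r\Big\}+o(r).$$
\end{prop}
\begin{proof}
We first discretize $\nu_p$. We cut $K_p$ into consecutive arcs of mass $1/r'$ and a remainder of smaller mass, and we pick a point inside each arc of mass $1/r'$. We discard the points which lie within $1/r$ of $e^{-X}$ or of $-1$. There are $O(1)$ such points, because the densities are bounded there. Let $B$ be the monic polynomial whose zeros are the remaining points; in particular, $B=1$ if $\nu_p=0$. Its degree is at most $r'\nu_p(K_p)$, and every subarc $I$ of $K_p$ contains $r'\nu_p(I)+O(1)$ zeros.

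For $|\zeta|\le e^X$, the function $\zeta'\mapsto\log\max\{|\zeta-\zeta'|,r^{-2}\}$ has supremum norm and total variation $O(\log r)$ on $K_p$. By an integration by parts, its sum over the zeros of $B$ differs from its integral against $r'\nu_p$ by $O(\log r)$. By Dini's theorem, this integral is $r'\psi_p(\zeta)+o(r)$, uniformly in $\zeta$. For $\sigma\in\partial\cQ\cup\cK_q$, the point $e^\sigma$ is at distance at least $r^{-2}$ from the zeros. Hence
\begin{equation}\label{discr}
\log|B(e^\sigma)|-r'\psi_p(e^\sigma)\quad\text{is}\quad
\begin{cases}
\le o(r)&\text{in }\cQ,\\
=o(r)&\text{on }\partial\cQ\cup\cK_q.
\end{cases}
\end{equation}

Let $\cG_p$ be the space of all $G\in\cG$ such that $\widehat G$ vanishes at the zeros of $B(e^\sigma)$ in $\cQ$. These zeros are simple, and their number is at most $\deg B$. For $G\in\cG_p$ with $[G]=1$, we define
$$\tilde u(\sigma)=\log\Big|\frac{\widehat G(\sigma)}{B(e^\sigma)}\Big|+\eps r\xi-r'(\Psi-\psi_p)(e^\sigma).$$
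This function is upper semicontinuous on $\cQ$, not identically $-\infty$, and subharmonic in the interior of $\cQ$ outside $\cK_q$. By~\eqref{discr}, $u_G\le\tilde u+o(r)$ in $\cQ$, and $u_G=\tilde u+o(r)$ on $\partial\cQ\cup\cK_q$.

Let $\beta>0$. Since $\theta^2-\xi^2$ is harmonic, the maximum over $\cQ$ of
$$\tilde u-\beta r(\theta^2-\xi^2)$$
is attained at a point of $\partial\cQ\cup\cK_q$. Suppose that this point is $\xi\pm i\pi$. By Lemma~\ref{lemalias} and Lemma~\ref{lempot}~(ii), there is $\theta$ with $|\theta|\le\theta^*$ such that
$$u_G(\xi+i\theta)\ge u_G(\xi\pm i\pi)-Cn\log n.$$
Since $n\log n=o(r)$, we get $\tilde u(\xi+i\theta)\ge\tilde u(\xi\pm i\pi)-o(r)$. On the other hand, the term $-\beta r\theta^2$ is larger at $\xi+i\theta$ by at least $\beta r(\pi^2-(\theta^*)^2)$. This contradicts maximality when $n$ exceeds a threshold independent of $G$.

The maximum is therefore attained on $\cK_q$ or on the sides $\xi=\pm X$. On these sides, \eqref{growth} and Lemma~\ref{lempot}~(iii) give $u_G\le Cn-\eps rX=Cn-10r$. We obtain the stated inequality with an additional term $\beta r(X^2+\pi^2)$. Since $\beta$ is arbitrary, the proposition follows.
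\end{proof}

\subsection{Asymptotics of the eigenvalues}
We are now ready for the first main result.

\begin{theo}\label{theolaw}
Assume~\eqref{H}. Let $b\in[0,1]$, and let $k\in\{1,\dots,r\}$ vary in such a way that $k/r\to\alpha(b)$. Then
$$\frac1r\log\mu_k\to-2\gamma(b),$$
where $\alpha$ and $\gamma$ are given by~\eqref{defag}. In particular, $\mu_r=(1+\sqrt2)^{-4r+o(r)}$, and the smallest eigenvalue of $R^\Lambda$ on $V^h$ is $(1+\sqrt2)^{-2N+o(N)}$.
\end{theo}
\begin{proof}
We apply Proposition~\ref{propmax} with parameters $b'\in(0,1]$ and $\eps\in(0,1)$. We write $\alpha'=\alpha(b')$ and $\gamma'=\gamma(b')$, and we note that $r'\gamma'\le8r$.

Let first $G\in\cG_2$ with $[G]=1$. On $\cK_1=[-X,0]$ we have $u_G\le\log\|G\|$. On the unit circle we have $\Psi\le\gamma'$, so the second inequality of Lemma~\ref{lemalias} gives $\max_\cQ u_G\ge-r'\gamma'-o(r)$. By Proposition~\ref{propmax}, $\log\|G\|\ge-r'\gamma'-o(r)$. Corollary~\ref{corominmax}~(b) yields
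\begin{equation}\label{low}
\cN\big(e^{-2r'\gamma'-o(r)}\big)\ge r-r'(1-\alpha').
\end{equation}

Next, let $j_1=\lceil\eps N_z\rceil$. We consider the functions $G=e^{-j_1s}H$, where $H\in\cG_1$ has no terms with $j>J-j_1$. They form a subspace of $\cG$ of codimension at most $r'\alpha'+nj_1$. Assume that $[G]=[H]=1$. By~\eqref{growth}, $u_H\le Cn-r'\gamma'$ on $\cK_2$, so $u_H\le-r'\gamma'+o(r)$ in $\cQ$ by Proposition~\ref{propmax}. For $\sigma=\xi\le0$, we have $e^{-j_1s}\le e^{\eps r\xi}$. Thus $\log|\widehat G(\xi)|\le u_H(\xi)$ if $-X\le\xi\le0$. If $\xi\le-X$, then $\log|\widehat G(\xi)|\le-10r$, because $\|H\|\le1$. Hence $\log\|G\|\le-r'\gamma'+o(r)$, and Corollary~\ref{corominmax}~(a) yields
\begin{equation}\label{up}
\cN\big(e^{-2r'\gamma'+o(r)}\big)\le r'\alpha'+\eps r+3n.
\end{equation}

If $b<1$, we take $b'>b$; for small $\eps$, the right-hand side of~\eqref{low} is eventually larger than $k$. If $b=1$, we take $b'=1$, and this right-hand side equals $r$. Letting $\eps\to0$ and $b'\to b$, we find $\liminf r^{-1}\log\mu_k\ge-2\gamma(b)$. If $b>0$, we use~\eqref{up} with $b'<b$ in the same way, and we find $\limsup r^{-1}\log\mu_k\le-2\gamma(b)$. If $b=0$, this inequality follows from $\mu_1\le n^C$.

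The last assertions correspond to $b=1$, since $r\sim N/2$ for both parities.
\end{proof}

\section{The numerical rank}\label{sec4}

Theorem~\ref{theolaw} says that $\cN(e^{-2\ell})=o(r)$ when $\ell=o(r)$. In this section we describe this range precisely. We set
$$t_*=\sqrt{\ell/\kappa},\qquad\cA=\frac{nt_*}\pi\asymp\sqrt{n\ell},\qquad\cB=\frac2{\pi^2}\,\ell\log\frac r\ell,$$
and we fix $\eps\in(0,1/5)$. Both bounds rely on the formula
$$G(t)=\sum_{k,j}c_{kj}E_t(k,j),\qquad E_t(y,\tau)=e^{-s\tau}\cos(ty),$$
in which $E_t$ solves the heat equation $\partial_\tau E_t=\kappa\,\partial_y^2E_t$.

\subsection{Upper bound}
We need the following form of the dimension count of~\cite{LP}.

\begin{lem}\label{lemband}
Let $Y>0$, $\omega_*>0$, $\ell\ge1$ and $Y'=(1+2\eps)Y$. There is $K\le\omega_*Y'/\pi+C\ell$, with $C$ depending only on $\eps$, such that for $|\omega|\le\omega_*$ the function $e^{i\omega y}$ is uniformly within $2e^{-\ell}$, on $[-Y,Y]$, of a linear combination of the functions $e^{i\pi ly/Y'}$, $|l|\le K$.
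\end{lem}
\begin{proof}
Let $q=\lceil\ell\rceil$ and $d=eq/(\eps Y)$. We convolve the indicator function of $[-(1+\eps)Y,(1+\eps)Y]$ $q$ times with the uniform probability density on $[-\eps Y/q,\eps Y/q]$. The resulting function $h$ equals $1$ on $[-Y,Y]$ and vanishes outside $[-Y',Y']$. Its Fourier transform at $\omega'$ has modulus at most $2e^{-q}d^q|\omega'|^{-q-1}$.

We expand $h(y)e^{i\omega y}$ in a Fourier series on $[-Y',Y']$, and we keep the terms with $|l|\le K=(\omega_*+d)Y'/\pi$. The other terms satisfy $|\pi l/Y'-\omega|>d$. By comparison with an integral, the sum of their moduli is at most
$$2e^{-q}\Big(\frac1{Y'd}+\frac1{\pi q}\Big)\le2e^{-\ell}.$$
This proves the lemma.
\end{proof}

\begin{prop}\label{propup}
For $1\le\ell\le r/3$, we have $\cN(n^Ce^{-2\ell})\le2n+(1+2\eps)(\cA+\cB)+C\ell$.
\end{prop}
\begin{proof}
Let $j_1=\lceil\ell/n\rceil$. We first impose $c_{kj}=0$ for $j<j_1$, which is at most $\ell$ linear conditions. Let
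$$\Sigma_1=[0,n)\times\{j_1\},\qquad\Sigma_2=\{n\}\times[j_1,J].$$
A linear combination of the functions $E_t$ is even in $y$ and solves the heat equation. By the maximum principle, its modulus on $[0,n]\times[j_1,J]$ is largest on $\Sigma_1\cup\Sigma_2$. By the Hahn--Banach and Riesz theorems, for each node $(k,j)$ of this rectangle there is a measure $\chi_{kj}$ on $\Sigma_1\cup\Sigma_2$, of total variation at most $1$, such that $E_t(k,j)=\int E_t\,d\chi_{kj}$ for all $t\ge t_0$. Thus
$$G(t)=\int_{\Sigma_1}E_t\,d\chi+\int_{\Sigma_2}E_t\,d\chi,\qquad\chi=\sum c_{kj}\chi_{kj}.$$
The measure $\chi$ depends linearly on $G$, and its total variation is at most $[G]$.

On $\Sigma_1$, we have $|E_t|\le e^{-\ell}$ if $t\ge t_*$. If $t\le t_*$, we apply Lemma~\ref{lemband} with $Y=n$ and $\omega_*=t_*$, and we take even parts. So all the functions $E_t$ are within $2e^{-\ell}$, on $\Sigma_1$, of a space $\mathcal E_1$ of dimension at most $(1+2\eps)\cA+C\ell$.

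On $\Sigma_2$, we use Mellin's formula
$$e^{-s\tau}=\frac1{2\pi}\int_\Rr\Gamma(\tfrac12+i\omega)(s\tau)^{-1/2-i\omega}\,d\omega,\qquad|\Gamma(\tfrac12+i\omega)|\le\sqrt{2\pi}\,e^{-\pi|\omega|/2}.$$
Since $s\tau\ge s_0$, restricting the integral to $|\omega|\le\omega_*=2\ell/\pi$ causes an error of at most $C\sqrt n\,e^{-\ell}$. The variable $\log\tau$ ranges over an interval of length at most $2Y=\log(r/\ell)$. After a translation of this variable, Lemma~\ref{lemband} applies to $\tau^{-i\omega}$. So all the functions $E_t$ are within $C\sqrt n\,e^{-\ell}$, on $\Sigma_2$, of a space $\mathcal E_2$ of dimension at most $(1+2\eps)\cB+C\ell$.

We finally require that the restriction of $\chi$ to $\Sigma_p$ annihilate $\mathcal E_p$, for $p=1,2$. Then $\|G\|\le C\sqrt n\,e^{-\ell}[G]$, and we conclude by Corollary~\ref{corominmax}~(a).
\end{proof}

\subsection{Lower bound}
In this subsection we assume that $\log n=o(\ell)$ and $\ell=o(r)$. We construct two families of hulls, of dimensions close to $\cA$ and $\cB$, whose waves lie essentially in disjoint ranges of $t$. The first family uses a single row of nodes.

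\begin{lem}\label{lemshallow}
If $\ell\le n/\log n$, there is a space $\mathcal P$ of cosine polynomials of degree less than $n$ such that $\dim\mathcal P\ge(1-4\eps)\cA$ and, for all $P\in\mathcal P$,
$$\max_{[\eps t_*,t_*]}|P|\ge n^{-C}[P],\qquad\max_{[0,\eps t_*]}|P|\le n^Ce^{-4\ell}[P].$$
\end{lem}
\begin{proof}
Let $D_m(t)=\frac{\sin((m+1/2)t)}{(2m+1)\sin(t/2)}$. For $|t|\le\pi$, we have $|D_m(t)|\le\min\{1,\pi/((2m+1)|t|)\}$. We set
$$q=\lceil4\ell\rceil,\qquad n_1=\lfloor(1-\eps)n\rfloor,\qquad n_2=\lfloor\eps n/(2q)\rfloor,\qquad D=D_{n_1}D_{n_2}^{\,q}.$$
The degree of $D$ is less than $n$. Here $t_*\to0$ and $nt_*/\ell\to\infty$, so $|D(t)|\le e^{-4\ell}$ for $\eps t_*\le|t|\le\pi$.

Let $y_l$ run through the multiples of $2\pi/(2n_1+1)$ in $[2\eps t_*,t_*]$. Their number lies between $(1-4\eps)\cA$ and $n$. We define $\mathcal P$ as the space of the polynomials
$$P(t)=\sum_ld_l\big(D(t-y_l)+D(t+y_l)\big),\qquad d_l\in\Cc.$$
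The zeros of $D_{n_1}$ give $P(y_l)=d_l$, and so $\max|d_l|\le[P]\le4n^2\max|d_l|$. Both inequalities follow.
\end{proof}

The second family uses the deep rows. We need to know that one row of nodes detects a solution of the heat equation. For a function $\phi$ on $(s_0,\infty)$ with $|\phi(s)|=O(e^{-s})$, we define
\begin{equation}\label{defu}
u(y,\tau)=\int_{s_0}^\infty\phi(s)E_t(y,\tau)\,ds,\qquad a(\tau)=u(0,\tau),\qquad y\in\Cc,\quad\Re\tau>-1.
\end{equation}

\begin{lem}\label{lemrow}
There is a constant $C_1\ge1$ with the following property. Let $j\ge C_1$ and $1\le m\le n$ be integers, and assume that $|a|\le e^m$ on the complex disc $|\tau-j|\le C_1$. Then
$$\max_{|\tau-j|\le1}|a(\tau)|\le(2m+2)(e/4)^m+n^{Cm}\max_{k=0,\dots,m-1}|u(k,j)|.$$
\end{lem}
\begin{proof}
We choose a constant $A\ge2$ such that $A\kappa\ge n$, and we set $C_1=25A$ and $Z_0=A\kappa m\ge m^2$. The Taylor coefficients of $a$ at $j$ satisfy $|a_l|\le e^mC_1^{-l}$. Expanding the cosine in~\eqref{defu}, we find
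$$h(Z):=u(\sqrt Z,j)=\sum_{l\ge0}a_l\,\frac{l!}{(2l)!}\Big(\frac Z\kappa\Big)^l.$$
Since $(2l)!\ge(l!)^2$, we have $|h|\le e^{2m}$ on the circle $|Z|=25Z_0$.

Let $\Pi$ be the polynomial of degree less than $m$ which interpolates $h$ at the points $k^2$, $0\le k<m$. For $|Z|\le Z_0$, the formulas of Hermite and Lagrange give
$$|h-\Pi|\le\frac{25}{24}\,\frac{e^{2m}}{12^m}\le2(e/4)^m,\qquad|\Pi|\le m(2Z_0)^m\max_{k<m}|u(k,j)|.$$
For $l<m$, we have $(2l)!/l!\le(Am)^l$, so Cauchy's estimate yields $|a_l|\le\max_{|Z|=Z_0}|h|$. Moreover, $\sum_{l\ge m}|a_l|\le2(e/4)^m$. Since $Z_0\le Cn^2$, summing over $l$ gives the result.
\end{proof}

\begin{lem}\label{lemdeep}
If $\ell\ge n/\log^3n$, there is a subspace $\mathcal H$ of $\cG$, of dimension $(1+o(1))\cB$, whose elements have no terms with $j<\log^2n$ and satisfy $\|H\|\ge e^{-\ell-o(\ell)}[H]$.
\end{lem}
\begin{proof}
We set
$$m=\min\Big\{n,\Big\lfloor\frac\ell{\log^2n}\Big\rfloor\Big\},\qquad j_2=\Big\lceil\frac{C_1\ell}m\Big\rceil,\qquad Y=\log\frac{J+1}{j_2+1}.$$
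Then $m\log n=o(\ell)$, $\log n=o(m)$ and $j_2\ge C_1\log^2n$. Moreover $j_2\asymp\max\{\ell/n,\log^2n\}$ and $r/\ell\le Cn\log^3n$, so that $Y\sim\log(r/\ell)$.

Consider the $Y$-periodic trigonometric polynomials
$$\Theta(y)=\sum_ld_le^{i\omega_ly},\qquad\omega_l=2\pi l/Y,\qquad|\omega_l|\le2\ell/\pi.$$
They form a space of dimension $(1+o(1))\cB$. With $\Theta$ we associate
$$\phi(s)=e^{-(s-s_0)}\sum_ld_l\,\frac{(s-s_0)^{-i\omega_l}}{\Gamma(1-i\omega_l)},\qquad\text{for which}\quad a(\tau)=\frac{e^{-s_0\tau}}{\tau+1}\,\Theta(\log(\tau+1)).$$
We also associate with it the function $H\in\cG$ whose coefficients are $c_{kj}=\overline{u(k,j)}$ for $j\ge j_2$, and $c_{kj}=0$ for $j<j_2$. The map $\Theta\mapsto H$ is antilinear; let $\mathcal H$ be its range.

Assume that $\max_\Rr|\Theta|=1$. Then $|d_l|\le1$. Since $|\Gamma(1-i\omega)|^2=\pi\omega/\sinh(\pi\omega)\ge e^{-\pi|\omega|}$, we have $\int|\phi|\le n^Ce^\ell$. By periodicity, $|\Theta(\log(\tau_0+1))|=1$ for some $\tau_0\in[j_2,J]$, and so $|a(\tau_0)|\ge c/n$.

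Let $j=\lfloor\tau_0\rfloor$. On the disc $|\tau-j|\le C_1$, we have $\Re\tau\ge0$ and $|\arg(\tau+1)|\le\pi C_1/(2j_2)$. Bernstein's bound $|\Theta(y)|\le e^{2\ell|\Im y|/\pi}$ therefore gives $|a|\le e^{C_1\ell/j_2}\le e^m$ on this disc. Since $(2m+2)(e/4)^m=o(1/n)$, Lemma~\ref{lemrow} shows that
$$\max_{k,j}|c_{kj}|\ge n^{-Cm}=e^{-o(\ell)}.$$
In particular, $\Theta\mapsto H$ is injective. Finally,
$$\frac{[H]}r\,\max_{k,j}|c_{kj}|\le\sum_{k,j}|c_{kj}|^2=\sum_{k,j}c_{kj}u(k,j)=\int_{s_0}^\infty H\phi\,ds\le n^Ce^\ell\|H\|,$$
which is the required estimate.
\end{proof}

We can now prove the second main result.

\begin{theo}\label{theorank}
Assume~\eqref{H}. If $\log r=o(\ell)$ and $\ell=o(r)$, then
\begin{equation}\label{rank}
\cN(e^{-2\ell})=2n+(1+o(1))\left(\frac L{2\pi}\sqrt{\frac{vN_z\ell}T}+\frac2{\pi^2}\,\ell\log\frac r\ell\right).
\end{equation}
Moreover, for every sufficiently large fixed $A$,
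\begin{equation}\label{rankpoly}
2n\le\cN(N^{-A})\le2n+O\big(\sqrt{n\log n}\big).
\end{equation}
\end{theo}
\begin{proof}
We have $\cA=\pi^{-1}n\,\delta x\sqrt{v\ell/\delta z}$ and $n\,\delta x\to L/2$. So the expression between large parentheses in~\eqref{rank} is equivalent to $\cA+\cB$. The upper bound follows from Proposition~\ref{propup}, applied with $(1+\eps)\ell$ in place of $\ell$, because $n^C=e^{o(\ell)}$, $\ell=o(\cB)$ and $\eps$ is arbitrary.

For the lower bound, we use the spaces $\mathcal P$ and $\mathcal H$ of Lemmas~\ref{lemshallow} and~\ref{lemdeep}. If $\ell>n/\log n$, then $\cA=o(\cB)$ and we set $\mathcal P=\{0\}$. If $\ell<n/\log^3n$, then $\cB=o(\cA)$ and we set $\mathcal H=\{0\}$. Consider the functions
$$G=e^{-s}P+H,\qquad P\in\mathcal P,\quad H\in\mathcal H.$$
The two terms involve different values of $j$. Hence $[G]=[P]+[H]$, and these functions form a space of dimension at least $(1-5\eps)(\cA+\cB)$.

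For $t\ge\eps t_*$, we have $s\ge\eps^2\ell$, so $|H(t)|\le e^{-\eps^2\ell\log^2n}[H]\le e^{-4\ell}[H]$. Evaluating $G$ on $[\eps t_*,t_*]$, where $e^{-s}\ge e^{-\ell}$, we obtain
$$\|G\|\ge n^{-C}e^{-\ell}[P]-e^{-4\ell}[H].$$
The same bound on $H$, together with Lemma~\ref{lemdeep}, shows that $\|H\|$ is attained in $[t_0,\eps t_*]$. Evaluating $G$ there, we obtain
$$\|G\|\ge e^{-\ell-o(\ell)}[H]-n^Ce^{-4\ell}[P].$$
The sum of these inequalities gives $\|G\|\ge e^{-\ell-o(\ell)}[G]$. By Corollary~\ref{corominmax}~(b),
$$\cN(e^{-2\ell-o(\ell)})\ge2n+(1-5\eps)(\cA+\cB).$$
We apply this with $(1-\eps)\ell$ in place of $\ell$, and we let $\eps\to0$. This proves~\eqref{rank}.

The lower bound in~\eqref{rankpoly} is Corollary~\ref{corominmax}~(c). The upper bound is Proposition~\ref{propup}, with $\ell$ a large multiple of $\log n$.
\end{proof}

Since $2n=N_x+O(1)$, formula~\eqref{rank} is the same as~\eqref{intro2}.

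\subsection{Three remarks on hull optimization}

\begin{rem}
In~\cite{DPR}, the viscous resistance is modelled by a multiple of $\int_\Omega|\nabla f|^2$. On $V^h$, this integral lies between $n^{-C}|f|^2$ and $n^C|f|^2$. Theorems~\ref{theolaw} and~\ref{theorank} are therefore unchanged if the eigenvalues are taken with respect to it. They then describe the ratio of the wave resistance to the viscous resistance.
\end{rem}

\begin{rem}
By Proposition~\ref{proprank}, $R^\Lambda$ is strictly convex on $V^h$. It has therefore exactly one minimizer among the nonnegative elements of $V^h$ with a given volume, and by symmetry this minimizer is even. This complements the existence statement in~\cite[Remark 5.1]{DPR}. However, under~\eqref{H}, the Hessian matrix of $R^\Lambda$ has condition number $(1+\sqrt2)^{2N+o(N)}$.
\end{rem}

\begin{rem}
By the Eckart--Young theorem, $\cN(\eta)$ is the least rank of a matrix within $\eta$, in spectral norm, of the matrix of $R^\Lambda$ on $V^h_\pm$. So our theorems give the least dimension of a reduced model of the wave resistance, such as the one suggested in~\cite{DPR}, at a prescribed accuracy in this norm. Each node of a quadrature rule in $\lambda$ contributes a matrix of rank at most one on $V^h_\pm$. A rule of accuracy $\eta$ must therefore have at least $\cN(\eta)$ nodes.

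The eigenvalue computation in~\cite{DPR} has $N_x=100$, $N_z=30$, $L=2$, $T=0.2$ and $v=1/2$. With $e^{-2\ell}=10^{-15}$, the three terms in~\eqref{rank} are about $100$, $11$ and $16$. Their sum is compatible with the count reported there, which is below $200$. This comparison is only indicative, since~\eqref{rank} is asymptotic and the computation uses a quadrature rule.
\end{rem}

\section{Conclusion and perspectives}
The lower bound $\max\{N_x,N_z\}-1$ on the number of degrees of freedom of Michell's wave resistance can be raised to the full dimension $N$. Under~\eqref{H}, almost none of this gain is visible at polynomial accuracy, where the count is $(1+o(1))N_x$ for each parity. Theorems~\ref{theorank} and~\ref{theolaw} describe the passage from one count to the other, down to the last eigenvalue.

We have not treated a fixed cut-off $\Lambda$, strongly anisotropic grids, or a speed which varies with the mesh. We have also located the first $2n$ eigenvalues only up to powers of $n$. Finally, the aliasing inequality uses the equal spacing of the rows, and it would be interesting to know the limit law for grids which are refined near the waterline.

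\end{document}
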